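\documentclass[11pt,a4paper]{article}

\usepackage[comma]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[mathscr]{euscript}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\ba}{\mathbf a}
\newcommand{\bb}{\mathbf b}
\newcommand{\bz}{\mathbf z}

\title{Maximum agreement between balanced clusterings of arbitrary size: explicit solution and its limits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent The largest agreement that two clusterings can reach, given their cluster sizes, is the natural normalizing constant for the Rand index and its relatives. Here, it is studied for balanced clusterings of $n$ objects into any numbers $r\leq s$ of clusters. If $r$ and $s$ divide $n$, a table built by Euclid's algorithm is shown to maximize at once the pair-based indices, the mutual information and every sum of a convex function of the entries. If $r$ and $s$ are coprime, the same construction maximizes the pair-based indices for all $n$ beyond a threshold of order $rs^2\log r$. This threshold is essentially optimal: for $n\geq(rs^2)^{1-\varepsilon}$, finding the maximum from the three integers $n$, $r$ and $s$ is NP-hard. Thus, a difference of one object between cluster sizes is enough to rule out a general explicit solution, unless ${\rm P}={\rm NP}$.
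\end{abstract}

\newpage

\section{Introduction}

Most measures of concordance between two clusterings are functions of their contingency table, and the values that they can take depend heavily on the cluster sizes. For instance, three clusters of equal size can never match five clusters of equal size closely, however the objects are allocated. For this reason, \cite{HA85} considered normalizing the Rand index by its maximum over all the tables with the observed marginals, and they left the determination of that maximum as an open problem.

For the usual pair-based indices the problem amounts to maximizing the sum of the squared entries of the table. Numerical procedures for this task were developed by \cite{LP88}, \cite{M92}, \cite{BS08} and \cite{SHB15}. Its counterpart for the mutual information is known as minimum entropy coupling, and \cite{KSS15} showed that both are NP-hard when the cluster sizes are given as arbitrary lists. Recently, \cite{W26} and \cite{LWTW26} obtained efficient approximation schemes, and the latter also gave an exact algorithm that takes time $2^{O(\sqrt n)}$ for $n$ objects. A different goal was set by \cite{Ch20}, who asked for explicit descriptions of the extreme tables, found them for two clusters against two, and proposed looking for them for clusterings of arbitrary size.

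The known hardness results exploit long lists of different cluster sizes, so they say nothing about the most basic case of that question. This is the case of balanced clusterings, in which the objects are spread as evenly as possible. The marginals are then determined by $n$ and by the two numbers of clusters, $r$ and $s$, and one would expect a formula in these three integers.

Here, such a formula is obtained for all $r$ and $s$ when both divide $n$, and the same table turns out to be optimal for the pair-based and the information theoretic measures. For coprime $r$ and $s$, the solution for the pair-based indices is extended to a whole neighbourhood of those marginals, which includes the balanced ones for all large $n$. The optimal table follows the steps of Euclid's algorithm. For equal cluster sizes the table itself is not new: it is the output of the greedy heuristic of \cite{KDVH17}, whose general guarantees are only approximate \citep{CKQGK23}, and arrays of this kind appear in \cite{L23} as examples with the smallest possible support. What is shown here is its exact optimality. For unequal sizes the optimal table differs from the greedy one.

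More surprisingly, it is also proved that no such formula can cover all $n$, unless ${\rm P}={\rm NP}$. The problem with input $(n,r,s)$ is NP-hard, and it remains so almost up to the threshold where the explicit solution takes over. Only three different cluster sizes are involved. This contrasts with the closely related bin packing problem, which is solvable in polynomial time for any fixed number of different sizes \citep{GR20}. It also differs from the hardness results for allocating few types of items in \cite{NE26}, where the recipients form an explicit list. Hard problems whose input is a bounded number of integers go back to \cite{MA78}, and the idea of storing an instance in the successive steps of a continued fraction expansion was used by \cite{NP22} in a different setting.

Section \ref{sec:2} sets the notation and gives the explicit solution. Section \ref{sec:3} shows that its range cannot be substantially enlarged. Some optimal tables are displayed in Section \ref{sec:4}, and the cases that remain open are listed in Section \ref{sec:5}.

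\section{Problem statement and solution}\label{sec:2}

Let $\mathscr C=\{C_1,\dots,C_r\}$ and $\mathscr D=\{D_1,\dots,D_s\}$ be clusterings of $n$ objects. Their contingency table has entries $n_{ij}=|C_i\cap D_j|$, row totals $\ba=(a_1,\dots,a_r)$ and column totals $\bb=(b_1,\dots,b_s)$. For fixed marginals, the Rand, adjusted Rand, Jaccard and Fowlkes-Mallows indices are increasing functions of
$$Q=\sum_{i=1}^r\sum_{j=1}^sn_{ij}^2$$
\citep{M92,BS08}, and the mutual information is an increasing function of $\sum_{i,j}n_{ij}\log n_{ij}$. Denote by $V(\ba,\bb)$ the maximum of $Q$ given the marginals, and call a table \emph{optimal} if it attains it. A clustering is \emph{balanced} if its cluster sizes differ by at most one. When both clusterings are balanced, the maximum is written $Q_{\max}(n,r,s)$.

Some reductions will be used throughout. First, entries and marginals may be taken to be non-negative real numbers, with null rows and columns discarded. Indeed, $Q$ is strictly convex, so every optimal table is a vertex of the polytope of tables with the given marginals. The positive entries of a vertex, seen as edges between rows and columns, form a graph without cycles, and they are integers if the marginals are \citep{KW68}.

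Second, call a non-negative matrix a \emph{partial table} if its row and column sums do not exceed the marginals. A partial table can be completed to a table by increasing its entries, so it satisfies $Q\leq V(\ba,\bb)$. To compare partial tables, note that removing a total amount $d>0$ from entries not greater than $c$ lowers $Q$ by less than $2cd$.

Third, say that column $j$ is \emph{whole} in row $i$ if $n_{ij}=b_j$; that is, if $D_j\subseteq C_i$. Deleting a whole column from an optimal table leaves an optimal table for the reduced marginals. Hence the next lemma can be applied repeatedly. It is close in spirit to the exchange arguments of \cite{LP88} and \citet[Lemma 5.3]{CKQGK23}.

\begin{lemma}\label{lem:whole}
If $a_i\geq\max_jb_j$, then every optimal table has a column that is whole in row $i$.
\end{lemma}

\begin{proof}
Let $c=n_{ij}$ be a largest entry of row $i$, and suppose that $d=b_j-c>0$. Delete the other entries of column $j$, which lowers $Q$ by at most $d^2$. Remove an amount $d\leq a_i-c$ from the other entries of row $i$, which lowers it by less than $2cd$. Finally, raise $n_{ij}$ to $b_j$, which adds $2cd+d^2$. This gives a partial table with a larger $Q$, a contradiction.
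\end{proof}

By symmetry, assume that $r\leq s$. Put $r_0=s$ and $r_1=r$, and write Euclid's algorithm as
$$r_{k-1}=q_kr_k+r_{k+1},\qquad 0\leq r_{k+1}<r_k,\qquad k=1,\dots,m,$$
where $r_m=\gcd(r,s)$, $r_{m+1}=0$ and $m\leq1+2\log_2r$.

The \emph{Euclidean table} is built as follows. Sort the rows by increasing totals and the columns by decreasing totals. Assign the first $q_1$ columns, whole, to the first row, the next $q_1$ columns to the second row, and so on. If $r_2>0$, an $r_1\times r_2$ block remains to be filled. Its row totals are the room left in each row, and its column totals are those of the unassigned columns. Transpose this block and treat it in the same way. Thus, step $k$ deals with an $r_k\times r_{k-1}$ table and assigns $q_k$ columns to each row.

For arbitrary marginals the assigned columns may not fit. But if $a_i=su$ and $b_j=ru$ for all $i$ and $j$, then at step $k$ the row totals are $r_{k-1}u$ and the column totals are $r_ku$. So the construction succeeds, and step $k$ creates $q_kr_k$ entries equal to $r_ku$.

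Recall that a vector $\mathbf x$ is majorized by a vector $\mathbf y$ with the same length and sum if, for every $h$, the sum of the $h$ largest coordinates of $\mathbf x$ does not exceed that of $\mathbf y$. For non-negative vectors this is equivalent to $\sum_i(x_i-t)_+\leq\sum_i(y_i-t)_+$ for all $t\geq0$, where $z_+=\max\{z,0\}$. It is also equivalent to $\mathbf x$ being a convex combination of permutations of $\mathbf y$ \citep[Chapters 2 and 4]{MOA11}.

\begin{theorem}\label{thm:1}
Suppose that $r$ and $s$ divide $n$, and let $u=n/(rs)$. For every convex function $f$ on $[0,\infty)$ with $f(0)=0$, every table with balanced marginals satisfies
$$\sum_{i=1}^r\sum_{j=1}^sf(n_{ij})\leq\sum_{k=1}^mq_kr_kf(r_ku),$$
with equality for the Euclidean table. If $f$ is strictly convex, this is the only maximizer, up to relabelling the clusters. In particular,
$$Q_{\max}(n,r,s)=\frac{n^2}{r^2s^2}\sum_{k=1}^mq_kr_k^3,$$
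and the maximum mutual information is $(rs)^{-1}\sum_{k=1}^mq_kr_k^2\log r_k$.
\end{theorem}

\begin{proof}
Fix $t\geq0$ and let $F_t=\sum_{i,j}(n_{ij}-t)_+$. We claim that, if all the columns have the same total $b$ and $a_i\geq b$, then some maximizer of $F_t$ has a whole column in row $i$. Since $F_t$ is non-decreasing in each entry, it suffices to find a maximizing partial table with this property. For $t\geq b$ this is trivial, because $F_t=0$.

For $t<b$, take a maximizer and delete its entries not greater than $t$. Then $F_t$ is unchanged, and equals the sum of the entries minus $t$ times the number of positive entries. If row $i$ is now null, replace any column with one that is whole in row $i$. Nothing is lost, because the old column contributed at most $b-t$.

Otherwise, let $I$ and $J$ be the sets of rows and columns in the connected component of row $i$, in the graph of positive entries. This component has at least $|I|+|J|-1$ positive entries, whose sum is at most $S=\min\{\sum_{l\in I}a_l,|J|b\}$. Refill the block $I\times J$ by the north-west corner rule, with row $i$ in the first place; that is, repeatedly put as much as possible in the first unexhausted row and the first unexhausted column. This creates at most $|I|+|J|-1$ positive entries, with sum $S$, and the first one equals $b$. Hence $F_t$ does not decrease, and the claim is proved.

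After deleting the whole column, the remaining columns still have equal totals. So the claim can be applied until every row has $q_1$ whole columns, then to the transposed remaining block, and so on. It follows that the Euclidean table maximizes $F_t$ for every $t\geq0$. Therefore the vector of entries of any table is a convex combination of permutations of the entries of the Euclidean table, and the inequality follows.

If $f$ is strictly convex, equality forces the two tables to have the same entries in some order, so any maximizer is optimal for $Q$. By Lemma \ref{lem:whole} it has $q_1$ whole columns in each row, and its remaining block is optimal. Uniqueness follows by induction on $m$. The two formulas correspond to $f(x)=x^2$ and $f(x)=(x/n)\log(x/u)$.
\end{proof}

When the cluster sizes are not exactly equal, the order of the rows and columns at each step becomes relevant.

\begin{theorem}\label{thm:2}
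Let $r\leq s$ be coprime. If
$$\sum_{i=1}^r|a_i-n/r|+\sum_{j=1}^s|b_j-n/s|\leq\frac n{mrs},$$
then the Euclidean table is well defined and maximizes $Q$. In particular, this holds for balanced clusterings whenever $n\geq mrs^2$, and then $Q_{\max}(n,r,s)$ can be evaluated in time polynomial in $\log n$.
\end{theorem}

\begin{proof}
Put $u=n/(rs)$ and $\delta=u/m$. For $k=1,\dots,m$, let $\mathcal K_k$ be the set of marginals $(\ba,\bb)$ of $r_k\times r_{k-1}$ tables such that
$$\sum_i|a_i-r_{k-1}u|+\sum_j|b_j-r_ku|\leq\delta.$$
This set is convex and invariant under permutations of $\ba$ and of $\bb$, and the given marginals lie in $\mathcal K_1$. The numbers $a_i-r_{k-1}u$ and $r_ku-b_j$ add up to zero, so the sum of any subfamily of them is at most $\delta/2$ in absolute value.

Let $k<m$ and $(\ba,\bb)\in\mathcal K_k$. Every row total exceeds the sum of any $q_k$ column totals by at least $r_{k+1}u-\delta/2>0$. So every assignment $\pi$ of $q_k$ whole columns to each row is feasible. The marginals $T_\pi(\ba,\bb)$ of the transposed remaining block depend linearly on $(\ba,\bb)$, and lie in $\mathcal K_{k+1}$ by the triangle inequality. At step $m$ there is a single row, which takes all the columns. Hence every sequence of assignments produces a table. Conversely, by Lemma \ref{lem:whole}, every optimal table is produced in this way. Thus, for $k<m$,
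\begin{equation}\label{eq:rec}
V(\ba,\bb)=\max_\pi\Big\{\sum_{j\text{ assigned}}b_j^2+V\big(T_\pi(\ba,\bb)\big)\Big\}.
\end{equation}
Since $V=\sum_jb_j^2$ on $\mathcal K_m$, descending induction shows that $V$ is convex on each $\mathcal K_k$. It remains to see that the sorted assignment attains the maximum in (\ref{eq:rec}). The argument is written for $k=1<m$; for the other steps it suffices to shift the indices.

We first show that an optimal table assigns the largest columns. Refer to the rows and columns of the original table as lines. Step $k$ exhausts some columns if $k$ is odd, and some rows if $k$ is even. Each of them is exhausted by one entry, which is within $\delta/2$ of $r_ku$. This entry joins it either to a line exhausted at a later step, or to the single line that acts as a row at step $m$, which we call the root. So the positive entries form a spanning tree. For a column $j$, let $c_1,c_2,\dots$ be the entries along its path to the root, created at steps $k_1<k_2<\cdots$, and put
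$$\phi(j)=c_1-c_2+c_3-\cdots,\qquad\phi_0(j)=r_{k_1}-r_{k_2}+r_{k_3}-\cdots,$$
both being zero if $j$ is the root. Then $|\phi(j)-u\phi_0(j)|\leq m\delta/2=u/2$.

Let column $j$ be assigned at step 1 and let column $j'$ be unassigned at that step, so that $j'$ is the root or has $k_1\geq3$. If the root is a row, both paths have odd length, and
$$\phi_0(j)\geq r_1-r_2+1,\qquad\phi_0(j')\leq r_3\leq r_1-r_2.$$
If the root is a column, both paths have even length, and
$$\phi_0(j)\geq r_1-r_2,\qquad\phi_0(j')\leq\max\{r_3-1,0\}\leq r_1-r_2-1.$$
In both cases $\phi_0(j)-\phi_0(j')\geq1$, and hence $\phi(j)\geq\phi(j')$.

Suppose that $d=b_{j'}-b_j>0$. Add $d,-d,d,\dots$ along the path from $j$, and $-d,d,-d,\dots$ along the path from $j'$. The only effect on the marginals is to interchange $b_j$ and $b_{j'}$. A matrix supported on a tree is determined by its marginals, so the new matrix is the one that the same sequence of assignments produces from the interchanged marginals. These lie in $\mathcal K_1$, so the matrix is non-negative. But $Q$ has increased by more than $2d\{\phi(j)-\phi(j')\}\geq0$, which is impossible because $V$ is invariant under permutations.

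So the maximum in (\ref{eq:rec}) may be restricted to the assignments of the $q_1r$ largest columns. These differ only in the vector of rooms left in the rows. The room left in any $h$ rows is at most the sum of the $h$ largest row totals minus the sum of the $hq_1$ smallest assigned column totals. The sorted assignment attains this bound for every $h$, so its vector of rooms majorizes all the others. Since $V$ is convex and permutation invariant on $\mathcal K_2$, the sorted assignment is a maximizer.

For balanced clusterings, if $\rho$ is the remainder of $n$ modulo $r$, then $\sum_i|a_i-n/r|=2\rho(r-\rho)/r\leq r/2$, and similarly $\sum_j|b_j-n/s|\leq s/2$. So $n\geq mrs^2$ implies the hypothesis. To evaluate $Q$, mark at most one position in each sorted marginal so that adjacent unmarked positions have equal totals. After a step, the rooms and the unassigned totals are monotone sequences. Keep the marks of the unassigned columns, and mark a row if it was marked or received a marked column. Adjacent unmarked positions again have equal totals, and there are still at most two marks altogether. Hence every marginal that appears consists of at most five runs of equal values, and each step takes a bounded number of arithmetic operations.
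\end{proof}

\section{The limits of an explicit solution}\label{sec:3}

The least that can be asked of an explicit formula for $Q_{\max}(n,r,s)$ is that it can be evaluated in time polynomial in the number of digits of its arguments, as happens in Theorems \ref{thm:1} and \ref{thm:2}. The next result shows that, unless ${\rm P}={\rm NP}$, no such formula survives if one of the divisibility conditions in Theorem \ref{thm:1} is dropped, or if the threshold in Theorem \ref{thm:2} is lowered by a fixed power.

\begin{theorem}\label{thm:3}
Computing $Q_{\max}(n,r,s)$ from the binary expansions of $n$, $r$ and $s$ is NP-hard. For every fixed $\varepsilon\in(0,1)$, this remains true under the conditions that $r\leq s$ are coprime, $r$ divides $n$, and $n\geq(rs^2)^{1-\varepsilon}$.
\end{theorem}

The proof uses a chain of problems, each of which reduces to the next one by a division with remainder, as in Euclid's algorithm. Now, however, some of the columns have a special size and fit two to a row. Their number is halved at each step and, whenever it is odd, the unpaired column gives rise to a new size. In this way three sizes generate a long list of numbers, which can be made to encode a hard instance.

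\subsection{One division step}

Call a pair of marginals a \emph{pattern} if it consists of $\nu$ rows with the same total $B$, and of columns of three kinds:
\begin{itemize}
\item[a)] \emph{large} columns, with possibly different totals in $[0.69B,B]$;
\item[b)] $p$ \emph{medium} columns, with a common total $x\in[0.39B,0.41B]$;
\item[c)] \emph{small} columns, with a common total $\tau\in(0,10^{-4}B]$;
\end{itemize}
and if there are at most $10^{-4}\nu$ large and medium columns altogether. The \emph{relaxation} of a pattern is the set of tables obtained by letting the totals of the medium and small columns vary in $[\tau,x]$, with their sum fixed. These columns are then called flexible.

\begin{lemma}\label{lem:relax}
Every table that maximizes $Q$ over the relaxation of a pattern has the marginals of the pattern, up to a permutation of the flexible columns, and its large and medium columns are whole.
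\end{lemma}

\begin{proof}
For $z\in[\tau,x]$ we have $z^2\leq(x+\tau)z-x\tau$, with equality at both ends. So the sum of the squared column totals is largest for the pattern itself, and
\begin{equation}\label{eq:cheap}
Q\leq10^{-4}\nu B^2+\tau\nu B\leq\nu\eta,\qquad\text{where }\eta=2\cdot10^{-4}B^2.
\end{equation}
Take a maximizer. By (\ref{eq:cheap}) it has a \emph{cheap} row, which contributes at most $\eta$ to $Q$. Let $G$ consist of $p$ flexible columns with the largest totals, and let $\mu$ be the least of these totals (put $\mu=x$ if $p=0$). Let $D$ be the total amount by which the columns of $G$ fall short of $x$. It equals the total amount by which the other flexible columns exceed $\tau$. Note that rescaling a column from total $z$ to total $z'<z$ lowers $Q$ by at most $z^2-z'^2$.

Suppose that $\mu<0.35B$. Since $D\geq x-\mu$, the flexible columns outside $G$ can be scaled down by a total amount $x-\mu$ without going below $\tau$, at a cost of at most $2\mu(x-\mu)$. Then empty the cheap row and a column of $G$ with total $\mu$, and put $x$ at their intersection. This is a partial table for marginals allowed in the relaxation, and $Q$ has increased by at least
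$$x^2-\mu^2-2\mu(x-\mu)-\eta=(x-\mu)^2-\eta>0.$$
Therefore $\mu\geq0.35B$.

Call a column \emph{heavy} if it is large or belongs to $G$. A heavy column with total $z$ contributes at least $z^2-\eta$ to $Q$, since otherwise it would pay to empty the cheap row and place the column there, whole. So its largest entry $c$, which we call its \emph{main} entry, satisfies $c\geq z-\eta/z\geq z-0.001B$. Main entries are thus at least $0.349B$, and at least $0.689B$ for large columns. Hence a row contains at most two main entries, and if it contains two, both belong to columns of $G$. Put $z^*=x$ for the columns of $G$ and $z^*=z$ for the large ones. In each row, the values $z^*$ corresponding to its main entries add up to at most $B$.

Now rescale all the flexible columns outside $G$ to total $\tau$, at a cost of at most $(\mu+\tau)D$. In each heavy column, raise the main entry to $z^*$ and delete the others, with a gain of at least
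$$z^{*2}-c^2-(z-c)^2\geq2\mu(z^*-z)+2c(z-c).$$
The rows now exceed $B$ by a total amount of at most $\sum(z^*-c)$, the sum being over the heavy columns. By the previous paragraph, this excess can be removed from the entries of the other columns, which are not greater than $\tau$. The result is a partial table for the pattern, and $Q$ has increased by at least
$$(\mu-3\tau)D+2\sum(c-\tau)(z-c).$$
By maximality, $D=0$ and $z=c$ for every heavy column.
\end{proof}

In particular, the pattern and its relaxation have the same maximum $V$, and the large and medium columns are whole in every optimal table of the pattern. Call any way of putting these columns whole into the rows a \emph{placement}. Each row receives nothing, one medium column, two medium columns, or one large column. Let $\rho_i$ be the room left in row $i$. By Lemma \ref{lem:whole}, an optimal completion puts $\lfloor\rho_i/\tau\rfloor$ whole small columns in that row. Transposing what remains gives
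\begin{equation}\label{eq:step}
V=\sum_{j\text{ large or medium}}b_j^2+\max_{\text{placements}}\Big\{\tau^2\sum_{i=1}^\nu\lfloor\rho_i/\tau\rfloor+W_\tau(\rho_1\bmod\tau,\dots,\rho_\nu\bmod\tau)\Big\}.
\end{equation}
Here, $W_\tau(\bz)$ denotes the maximum of $Q$ for column totals $\bz$ and $\sum_jz_j/\tau$ rows with total $\tau$.

\subsection{A chain of patterns}

The starting point is the NP-complete problem \textsc{Partition} \citep{GJ79}: given positive integers $w_1,\dots,w_h$ with sum $2T$, decide whether some of them add up to $T$. It may be assumed that $w_i<T$ for all $i$, since the answer is immediate otherwise.

Let $H=2^t$ be the least power of two with $H\geq16hT^2$. Round each number $(H-1)w_i/T$ up or down to an integer $d_i\in[0,H-1]$, in such a way that $\sum_id_i=2(H-1)$. With indices taken modulo $h$, define the rational numbers
$$y_i=\sum_{l=0}^\infty d_{i-l}H^{-l-1},\qquad\text{so that}\qquad y_i=(d_i+y_{i-1})/H.$$
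Summing the last identity gives $\sum_{i=1}^hy_i=2$. Moreover, $d_i/H\leq y_i\leq(d_i+1)/H$, so $|y_i-w_i/T|\leq2/H$ and $0<y_i<1$. Let $\mathcal P_0$ be the pair of marginals with $\nu_0=2$ rows of total 1 and with column totals $y_1,\dots,y_h$, and let $V_0$ be its maximum.

\begin{lemma}\label{lem:gap}
If the instance of \textsc{Partition} has a solution, then $V_0\geq\sum_iy_i^2-1/(4T^2)$. Otherwise, $V_0\leq\sum_iy_i^2-1/(2T^2)$.
\end{lemma}

\begin{proof}
Every subset sum of the $y_i$ is within $2h/H\leq1/(8T^2)$ of the corresponding sum of the $w_i/T$. Given a solution, put its columns whole in the first row and the others in the second row. Removing the excess from the fuller row gives a partial table, at a cost of at most $1/(4T^2)$.

If there is no solution, every subset sum of the $y_i$ differs from 1 by at least $1/(2T)$. So an optimal table has a column with two positive entries $c$ and $c'$, and only one such column, because it has no cycles. Each of $c$ and $c'$ equals 1 minus a subset sum. Hence $Q=\sum_iy_i^2-2cc'\leq\sum_iy_i^2-1/(2T^2)$.
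\end{proof}

Next, put
$$M=ht,\qquad J=\{t,2t,\dots,ht\},\qquad R=10^4\cdot2^M,\qquad L=6000\cdot2^M,$$
and define
\begin{align*}
B_0&=1,\quad B_1=R,&B_k&=RB_{k-1}+B_{k-2}\quad(k\geq2),\\
\omega_1&=L+\sum_{i=1}^hd_iH^{i-1}+y_h,&\omega_k&=LB_{k-1}-\omega_{k-1}/2\quad(k\geq2).
\end{align*}
Let $p_1=0$ and, for $k\geq2$, let $p_k=2p_{k-1}+1$ if $k-1\in J$ and $p_k=2p_{k-1}$ otherwise. Fix an integer $\nu_1\geq R$, to be chosen later. For $k=1,\dots,M+1$, let $\mathcal P_k$ consist of $\nu_k$ rows with total $B_k$ and of
\begin{itemize}
\item[a)] one large column with total $B_k-\omega_k/2^{j-k+1}$ for each index $j\in J$ with $j\geq k$;
\item[b)] $p_k$ medium columns with total $x_k=B_k-B_{k-1}-\omega_k$;
\item[c)] as many small columns with total $\tau_k=B_{k-1}$ as are needed to reach the sum $\nu_kB_k$.
\end{itemize}
Let $\nu_{k+1}$ be the number of columns of $\mathcal P_k$, let $S_k$ be the sum of their squared totals, and let $V_k$ be the maximum of $Q$ for $\mathcal P_k$.

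\begin{lemma}\label{lem:chain}
For $k=1,\dots,M+1$, $\mathcal P_k$ is a well-defined pattern, and
$$V_k=V_{k-1}+S_k-\nu_{k-1}\tau_k^2.$$
\end{lemma}

\begin{proof}
We have $L\leq\omega_1\leq L+2^M$. For $k\geq2$, inductively, $\omega_k/B_{k-1}\in[L-1,L]$ and $B_k/B_{k-1}\in[R,R+1]$. Hence
$$0.599\leq\omega_k/B_k\leq0.601,\qquad\tau_k/B_k\leq10^{-4}$$
for all $k$, so the column totals lie in the required ranges. There are at most $(2^{k-1}-1)+(M-k+1)\leq2^M=10^{-4}R$ large and medium columns. Also, $\nu_{k+1}\geq\nu_k\geq R$, because no column total exceeds the row total. It will be seen below that the number of small columns is a non-negative integer.

For $k=1$ we have $\tau_1=1$, and there is only one placement, up to the order of the rows. An empty row leaves remainder 0. The row with the large column of index $j=it$ has room
$$\omega_1/H^i=L/H^i+\sum_{l=i+1}^hd_lH^{l-1-i}+y_i,$$
as follows by induction on $i$, so it leaves remainder $y_i$. The total room is therefore an integer, and the problem that remains in (\ref{eq:step}) is $\mathcal P_0$. All the columns but $\nu_0$ small ones have been placed whole, which gives the formula for $V_1$.

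Let $k\geq2$, and write $B$, $x$, $\tau$ and $\omega$ for the quantities with index $k-1$. Modulo $\tau_k=B$, we have $B_k\equiv\tau$, and $\omega_k/2^l\equiv-\omega/2^{l+1}$ for $0\leq l\leq M$, because $2^M$ divides $L$. So the remainders are as follows.
\begin{center}
\begin{tabular}{l|l|l}
Content of the row&Room&Remainder\\\hline
nothing&$B_k$&$\tau$\\
one medium column&$B+\omega_k$&$\zeta=B-\omega/2$\\
two medium columns&$2B+2\omega_k-B_k$&$B-\tau-\omega=x$\\
large column of index $j$&$\omega_k/2^{j-k+1}$&$B-\omega/2^{j-k+2}$
\end{tabular}
\end{center}
Consider the placement that pairs as many medium columns as possible. It has $p_{k-1}$ pairs, which yield the medium columns of $\mathcal P_{k-1}$. It has an unpaired column exactly when $k-1\in J$, and this yields the large column of $\mathcal P_{k-1}$ of index $k-1$. Each large column yields the large column of $\mathcal P_{k-1}$ with the same index. By the definition of $\nu_k$, there are enough rows for this placement, and the empty ones yield precisely the small columns of $\mathcal P_{k-1}$. So the remainders add up to $\nu_{k-1}B$, the total room is a multiple of $\tau_k$, and the problem that remains in (\ref{eq:step}) is $\mathcal P_{k-1}$. The formula for $V_k$ will follow if this placement is the best one.

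Any other placement has two rows with one medium column each. Moving these two columns into the same row changes the remainders from $(\zeta,\zeta,\bz)$ to $(x,\tau,\bz)$. Since $2\zeta=B+x+\tau$, it also increases the sum of the integer parts in (\ref{eq:step}) by one. Thus it suffices to show that
\begin{equation}\label{eq:pair}
B^2+W_B(x,\tau,\bz)>W_B(\zeta,\zeta,\bz).
\end{equation}
Take an optimal table for the right-hand side. It has at least $\nu_{k-1}\geq R$ rows, because each such move lowers their number by one and the moves end at $\mathcal P_{k-1}$. All its column totals are less than $B$, and at most $2^M$ of them differ from $\tau$. As in (\ref{eq:cheap}), it has two rows that together contribute at most $4\cdot10^{-4}B^2$ to $Q$. Empty these rows and the two columns with total $\zeta$, discard one of the two rows, and put an entry $x$ in the other one. This gives a partial table for the column totals $(x,\tau,\bz)$. Hence the two sides of (\ref{eq:pair}) differ by at least
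$$B^2+x^2-2\zeta^2-4\cdot10^{-4}B^2\geq(1+0.39^2-2\cdot0.71^2-0.0004)B^2>0,$$
as required.
\end{proof}

\subsection{Back to balanced clusterings}

\begin{proof}[Proof of Theorem \ref{thm:3}]
The pattern $\mathcal P_{M+1}$ has no large columns. It has $\nu=\nu_{M+1}$ rows and $r=\nu_{M+2}$ columns, of which $p=p_{M+1}\geq1$ are medium.

First, $\nu_1$ is chosen so that $r$ and $\nu$ are coprime. The number
$$E=\nu B_{M+1}-rB_M=p(x_{M+1}-\tau_{M+1})$$
is a positive integer that does not depend on $\nu_1$. Adding $B_{k-1}$ rows to $\mathcal P_k$ adds $B_k$ small columns. So increasing $\nu_1$ by one increases each $\nu_k$ by $B_{k-1}$, and $(r,\nu)$ by $(B_{M+1},B_M)$. By their recurrence, $B_{M+1}$ and $B_M$ are coprime, so there are integers $\alpha$ and $\beta$ with $\alpha B_{M+1}+\beta B_M=1$. Then $\alpha r+\beta\nu-\nu_1$ does not depend on $\nu_1$, and we can compute $\nu_1\in[R,R+E)$ such that $\alpha r+\beta\nu\equiv1\pmod E$. A common divisor of $r$ and $\nu$ divides both $E$ and $\alpha r+\beta\nu$, so it equals 1.

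Let $\Lambda$ be the product of $r^{\lceil1/\varepsilon\rceil}$ and the denominator of $x_{M+1}$. Consider the integers $B=\Lambda B_{M+1}$, $x=\Lambda x_{M+1}$, $\tau=\Lambda\tau_{M+1}$ and $q=x-\tau$, and set
$$s=qr+\nu,\qquad n=r(qB+x).$$
Then $r\leq s$ are coprime and $r$ divides $n$. From $\nu B=px+(r-p)\tau$ it follows that
$$n=sB+\sigma,\qquad\text{where }\sigma=(r-p)q\text{ and }0\leq\sigma<qr<s.$$
So the balanced marginals consist of $r$ rows with total $qB+x=q(B+1)+\tau$, of $\sigma$ columns with total $B+1$, and of $s-\sigma$ columns with total $B$. Moreover, $s\leq(q+1)r\leq Br$, and $s\geq q\geq\Lambda$ gives $r\leq s^\varepsilon$. Hence
$$n\geq sB\geq s^2/r\geq rs^{2-2\varepsilon}\geq(rs^2)^{1-\varepsilon}.$$

We claim that
\begin{equation}\label{eq:final}
Q_{\max}(n,r,s)=\sigma(B+1)^2+(qr-\sigma)B^2+\Lambda^2V_{M+1}.
\end{equation}
By Lemma \ref{lem:whole}, an optimal table assigns $q$ whole columns to each row. The room left in each row lies in $[\tau,x]$, so the entries of the $\nu$ unassigned columns are at most $x$. As $\sigma<qr$, some assigned column has total $B$. Suppose that some unassigned column had total $B+1$. Raise the entry of the former column to $B+1$, remove one unit from the unassigned entries of its row and one unit from the latter column, and interchange the labels of the two columns. This gives a partial table, and increases $Q$ by more than $2B+1-4x>0$, a contradiction.

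So all the unassigned columns have total $B$, and the assigned ones account for the first two terms in (\ref{eq:final}). The transposed remaining block has $\nu$ rows with total $B$ and $r$ columns with totals in $[\tau,x]$. Once divided by $\Lambda$, it belongs to the relaxation of $\mathcal P_{M+1}$, so by Lemma \ref{lem:relax} it contributes at most $\Lambda^2V_{M+1}$. This value is attained by assigning only columns with total $B$ to $p$ of the rows, and only columns with total $B+1$ to the other $r-p$ rows. This proves (\ref{eq:final}).

Finally, $M$ is polynomial in the size of the instance of \textsc{Partition}. For fixed $\varepsilon$, all the column totals and multiplicities above are rational numbers with $O(M^2)$ digits, and each $\mathcal P_k$ has at most $h+2$ different column totals. So $n$, $r$, $s$ and all the constants in Lemma \ref{lem:chain} and in (\ref{eq:final}) can be computed in polynomial time. Thus $Q_{\max}(n,r,s)$ determines $V_0$ in polynomial time, and $V_0$ decides the instance by Lemma \ref{lem:gap}.
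\end{proof}

\section{Examples}\label{sec:4}

For $r=3$ and $s=5$, Euclid's algorithm gives $(r_1,r_2,r_3)=(3,2,1)$ and $(q_1,q_2,q_3)=(1,1,2)$. The Euclidean tables for $n=300$ and $n=302$ are, respectively,
$$\begin{pmatrix}60&0&0&20&20\\0&60&0&0&40\\0&0&60&40&0\end{pmatrix},\qquad\begin{pmatrix}61&0&0&19&20\\0&61&0&0&40\\0&0&60&41&0\end{pmatrix}.$$
By Theorem \ref{thm:1}, the first one has the largest possible value $Q=14800$, and also the largest mutual information, $(9\log3+4\log2)/15\simeq0.844$. The usual upper bound for the latter is $\log3\simeq1.099$. The second table is optimal by Theorem \ref{thm:2}, since $302\geq mrs^2=225$, and has $Q=15084$. Notice that it puts a largest cluster of $\mathscr D$ inside the smallest cluster of $\mathscr C$. The greedy rule, which matches the largest remaining totals with each other, only reaches $Q=15042$.

Theorem \ref{thm:1} also shows how far the adjusted Rand index must stay from its nominal maximum of 1. As $n$ grows through common multiples of $r$ and $s$, with $r,s\geq2$, its maximum for balanced clusterings tends to
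$$\frac2{r+s-2}\Big(\frac1{rs}\sum_{k=1}^mq_kr_k^3-1\Big).$$
This equals $4/9$ for two clusters against three, and $22/45$ for three against five. In the latter case an index of $0.48$, which looks moderate, indicates almost the best agreement that the marginals allow.

Away from balanced marginals, Lemma \ref{lem:whole} still shows that in an optimal table the largest of all the clusters contains a cluster of the other clustering. The reverse inclusion suggested in \cite{Ch20}, that the largest cluster of one of the clusterings lies inside a cluster of the other one, may fail. For $\ba=(10,9,9)$ and $\bb=(18,5,5)$, consider
$$\begin{pmatrix}10&0&0\\8&1&0\\0&4&5\end{pmatrix},\qquad\begin{pmatrix}0&5&5\\9&0&0\\9&0&0\end{pmatrix}.$$
Applying Lemma \ref{lem:whole} to the last two rows shows that the first table, with $Q=206$, is the best one having such an inclusion. The second table has $Q=212$.

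\section{Conclusions}\label{sec:5}

The maximization problem of \cite{HA85} has an explicit solution for balanced clusterings with any numbers of clusters, provided that both numbers divide $n$, or that they are coprime and $n\geq mrs^2$. In the first case a single table is optimal for all the measures that add up a convex function of the entries.

On the other hand, an explicit solution for all marginals cannot exist unless ${\rm P}={\rm NP}$, and the obstruction does not require irregular cluster sizes. It is already present when the clusters of one clustering are all equal in size and those of the other differ by at most one object. This statement concerns formulas, whose cost is measured in terms of the number of digits of $n$, $r$ and $s$. It does not prevent finding the maximum numerically for moderate numbers of clusters.

Two questions remain open. The first is whether there is an explicit solution for all large $n$ when $r$ and $s$ have a common factor. The Euclidean table then splits into several blocks, and the objects in excess have to be shared among them. The second is whether Theorem \ref{thm:3} has an analogue for the mutual information.

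\end{document}
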